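# On the Minimal Length of Honest Confidence Sets for a Concave Frontier at a Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one input and one output, the usual confidence interval for the value of a monotone concave production frontier comes from the limit law of the data envelopment analysis (DEA) estimator. Its coverage is established for one smooth frontier at a time. We ask how short a confidence set can be if it is honest, that is, if its asymptotic coverage is uniform over monotone concave frontiers and over densities that are uniformly positive and continuous at the frontier point. For twice continuously differentiable frontiers with nonzero curvature, we find the exact constant in the smallest asymptotic expected length. It is given by an explicit formula involving finite families of frontiers with a kink. A single randomized, possibly disconnected, confidence set comes within any prescribed distance of this constant at all such smooth frontiers. At the 95% level the bound exceeds the length of the DEA interval by more than 32%, and the ratio tends to $2^{2/3}$ as the level tends to one. In that limit the bound is also approached by intervals.

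*AMS subject classification.* Primary 62G15; secondary 62G20, 62C20, 60D05.

*Key words.* Data envelopment analysis, efficiency bound, frontier function, honest confidence set, Poisson process, total unimodularity.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from a density $f$ with support
$$\Psi=\{(x,y)\mid 0\le x\le 1,\ 0\le y\le g(x)\},$$
where $g:[0,1]\to[0,1]$ is concave and nondecreasing. We study confidence sets for $g(x_0)$ at a given $x_0\in(0,1)$.

In productivity analysis $X$ is the input of a firm, $Y$ is its output, and $g$ is the production frontier. A confidence set for $g(x_0)$ tells us how much more a firm using input $x_0$ could have produced. Concavity and monotonicity have economic justifications, but smoothness is harder to defend. A technology with finitely many basic activities, for instance, has a frontier with kinks.

Gijbels, Mammen, Park and Simar (1999), hereafter GMPS, found the limit law of the DEA estimator when $g''(x_0)<0$. They derived from it a bias correction and a confidence interval with length of order $n^{-2/3}$, and they left optimality open. Limit laws for several inputs are due to Jeong and Park (2006) and Kneip, Simar and Wilson (2008); see Simar and Wilson (2026) for a survey. These limit theorems keep the frontier fixed as $n$ grows. If nothing more is demanded, the GMPS interval can be shortened by an arbitrary factor (Remark 3). The question of optimality therefore has to be posed for honest sets, whose coverage is uniform in the frontier.

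We answer it with an exact constant. Consider a frontier and a density that satisfy the assumptions of GMPS, and let $\sigma_n$ be the scale of the DEA error. Every honest set of level $1-\alpha$ has expected length at least $\{\Lambda(\alpha)+o(1)\}\sigma_n$, where $\Lambda$ is defined in (2.4). No larger constant is valid, even for procedures that must estimate the slope, the curvature and the density. The GMPS interval is shorter than the bound at the 95% level, so no honest procedure can match it.

The closest earlier results concern Gaussian regression. Cai, Low and Xia (2013) gave honest intervals that are optimal at each convex function up to a constant factor. Armstrong and Kolesár (2018) found the set of smallest expected length at one prescribed function in a convex class. Like them, we use the identity of Pratt (1961) to turn expected length into a family of testing problems. Dümbgen (2003) obtained sharp constants for simultaneous bands. For boundary models, Korostelev, Simar and Tsybakov (1995) studied minimax estimation of the whole frontier, and Reiß and Selk (2017) studied efficient estimation of integral functionals. We know of no earlier sharp constant for honest inference on a concave boundary at a point.

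In the Gaussian theory each testing problem has a single least favourable function. Here several frontiers must be used together. The main step is to reduce all concave frontiers to a two-parameter family. The resulting testing problem is dual to a problem of covering a square by rectangles, which has integer solutions.

Section 2 states the results. Section 3 compares the bound numerically with the GMPS interval, and the proofs are in Section 4.

## 2 The Main Results

### 2.1 A lower bound for the expected length

Write $p=(x_0,g(x_0))$, and let $\lambda$ denote Lebesgue measure. Length will be evaluated under the assumptions of GMPS:

- **(A1)** $g$ is twice continuously differentiable near $x_0$, and $g''(x_0)<0$.
- **(A2)** The restriction of $f$ to $\Psi$ is positive and continuous near $p$.

Put $b_0=f(p)$, $b_1=g'(x_0)$, $b_2=-g''(x_0)/2$ and
$$\kappa_n=(nb_0b_2)^{-1/3},\qquad \sigma_n=b_2\kappa_n^2=n^{-2/3}(b_2/b_0^2)^{1/3}.$$
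GMPS proved that the DEA error, divided by $\sigma_n$, has the limiting distribution function
$$G(t)=\int_0^\infty \tfrac12|t|^{3/2}(1+u^2)\exp\{-\tfrac16|t|^{3/2}(u+u^{-1})^3\}\,du,\qquad t<0.$$
Their bias constant is $c_1=\int_{-\infty}^0G(t)\,dt=6^{2/3}\Gamma(5/3)/3\approx0.9936$. Their interval has length $\{L(\alpha)+o_P(1)\}\sigma_n$, where $L(\alpha)=G^{-1}(1-\alpha/2)-G^{-1}(\alpha/2)$.

Coverage will be required without (A1). Let $m>0$, and let $\omega$ be nondecreasing with $\omega(0+)=0$. Denote by $\mathcal F(m,\omega)$ the class of densities as in Section 1 such that $g(x_0)\ge m$, $m\le f(p)\le1/m$ and
$$|f(p')-f(p)|\le\omega(\|p'-p\|)\quad\text{for } p'\in\Psi,\ \|p'-p\|\le m.$$
Confidence sets may be randomized, and the indicator of $\{y\in C_n\}$ is assumed jointly measurable. Let $0<\alpha<1$. We call $C_n$ *honest at level* $1-\alpha$ if, for all $m$ and $\omega$,
$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F(m,\omega)}P_f\{g(x_0)\in C_n\}\ge1-\alpha. \tag{2.1}$$

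After rescaling, a frontier satisfying (A1) is close to $q(u)=-u^2$. Let $t\neq0$ and $l,r>0$. Replace the graph of $q$ over $[-l,r]$ by the two chords joining $(0,t)$ to $(-l,-l^2)$ and to $(r,-r^2)$. We call the resulting function a *wedge*. It is concave exactly when
$$l^2\ge t,\qquad r^2\ge t,\qquad lr\ge-t, \tag{2.2}$$
and then we call $(l,r)$ *admissible*. The right chord cuts off the cap
$$\mathcal K_t(r)=\{(u,v)\mid u>0,\ t-(r+t/r)u<v\le q(u)\}.$$
The signed area between $q$ and this chord, and the area of the cap, are respectively
$$V_t(r)=\frac{r^3}6-\frac{tr}2,\qquad U_t(r)=\begin{cases}V_t(r),&t<0,\\ (r-t/r)^3/6,&t>0.\end{cases}$$
As $r$ increases from $\sqrt{t_+}$, the caps grow and $U_t(r)$ runs from $0$ to $\infty$. Define
$$A_\alpha(t)=\sup\sum_{i=1}^k\Big[e^{-U_t(l_i)}\big\{e^{-U_t(r_i)}-e^{-U_t(r_{i-1})}\big\}-\alpha\,e^{-V_t(l_i)-V_t(r_i)}\Big]. \tag{2.3}$$
The supremum is over $k\ge0$ and admissible pairs $(l_i,r_i)$ with $l_1<\dots<l_k$ and $\infty=r_0>r_1>\dots>r_k$. Finally, let
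$$\Lambda(\alpha)=\int_{-\infty}^\infty A_\alpha(t)\,dt. \tag{2.4}$$

**Theorem 1** *Let $C_n$ be honest at level $1-\alpha$, and let $f$ satisfy (A1) and (A2). Then*
$$\liminf_{n\to\infty}\sigma_n^{-1}E_f\lambda(C_n)\ge\Lambda(\alpha).$$
*More generally, for every $M>0$,*
$$\liminf_{n\to\infty}\sigma_n^{-1}E_f\lambda\{y\in C_n:|y-g(x_0)|\le M\sigma_n\}\ge\int_{-M}^MA_\alpha(t)\,dt. \tag{2.5}$$

**Remark 1** Attach to $(l,r)$ the rectangle $[0,e^{-U_t(l)}]\times[0,e^{-U_t(r)}]$ and the cost $\alpha e^{-V_t(l)-V_t(r)}$. The sum in (2.3) is the area of the union of the rectangles, less their total cost. The ordering of the pairs merely discards rectangles contained in others.

Each cost is at least $\alpha$ times the area of its rectangle. Suppose that deleting any one rectangle lowers the sum. Then consecutive widths differ by a factor of at least $1/(1-\alpha)$, and so do consecutive heights. The sum is therefore at most $k(1-\alpha)^{k-1}$. It follows that for fixed $t$ and $\alpha$ only boundedly many wedges are needed.

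**Remark 2** Excluding kinks does not avoid the bound. Theorem 1 remains true if the infimum in (2.1) is restricted to densities satisfying (A1) and (A2); see the end of Section 4.1.

### 2.2 Sharpness of the bound

**Theorem 2** *For every $\alpha\in(0,1)$ and $\varepsilon_0>0$ there are randomized confidence sets $C_n$, honest at level $1-\alpha$, such that*
$$\limsup_{n\to\infty}\sigma_n^{-1}E_f\lambda(C_n)\le\Lambda(\alpha)+\varepsilon_0$$
*for every $f$ satisfying (A1) and (A2). The procedure depends only on $x_0$, $\alpha$ and $\varepsilon_0$.*

The procedure fits a parabola to a small fraction of the sample. It uses the remaining data to test each value of $g(x_0)$ against that parabola. The tests keep their asymptotic level however poor the fit is, and they are nearly most powerful when the fit is good.

**Remark 3** Step 3 in Section 4.2 gives an estimator with the following property under (A1) and (A2). Its error is below an arbitrarily small multiple of $\sigma_n$, with limiting probability arbitrarily close to one. Hence there is no positive bound of the form in Theorem 1 if coverage is required only for each fixed $f$. This is an instance of the superefficiency described by Brown, Low and Zhao (1997). Local polynomial fits to a boundary were studied by Hall, Park and Stern (1998).

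### 2.3 The size of the constant, and confidence intervals

Put $t_\alpha=\{\tfrac32\log(1/\alpha)\}^{2/3}$ and
$$J(\alpha)=\int_0^{t_\alpha}\{1-\alpha\exp(\tfrac23t^{3/2})\}\,dt,\qquad \bar\Lambda(\alpha)=J(\alpha)+\tfrac74(1-\alpha)c_1.$$

**Theorem 3** *(i) For every $\alpha\in(0,1)$,*
$$J(\alpha)+\tfrac34(1-\alpha)c_1\le\Lambda(\alpha)\le\bar\Lambda(\alpha).$$

*(ii) Theorem 2 holds with intervals $C_n$ if $\Lambda(\alpha)$ is replaced by $\bar\Lambda(\alpha)$.*

*(iii) As $\alpha\to0$, both $\Lambda(\alpha)$ and $\bar\Lambda(\alpha)$ equal*
$$\{\tfrac32\log(1/\alpha)\}^{2/3}+\tfrac74c_1+o(1),$$
*and $\Lambda(\alpha)/L(\alpha)\to2^{2/3}$.*

We do not know whether intervals can approach $\Lambda(\alpha)$ for fixed $\alpha$. We also leave open the case of several inputs, since Lemma 1 below depends on the geometry of the plane.

## 3 Numerical Comparison

GMPS report $G^{-1}(0.025)=-2.2962$ and $G^{-1}(0.975)=-0.1727$, so that $L(0.05)=2.1235$. Termwise integration gives
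$$J(\alpha)=t_\alpha\Big\{1-\alpha\sum_{j\ge0}\frac{\{\log(1/\alpha)\}^j}{j!\,(1+3j/2)}\Big\}.$$
The single wedge $l=r=\sqrt t$ shows that $\int_0^\infty A_\alpha\ge J(\alpha)$. For $t<0$, insert in (2.3) the three pairs obtained by multiplying $(2/3,3/2)$, $(1,1)$ and $(3/2,2/3)$ by $|t|^{1/2}$. Integration in $t$ yields
$$\int_{-\infty}^0A_\alpha\ge\Gamma(\tfrac53)\Big[(1-\alpha)\big\{(\tfrac43)^{-2/3}+2(\tfrac{2197}{1296})^{-2/3}\big\}-2(\tfrac{95}{48})^{-2/3}\Big]. \tag{3.1}$$
At $\alpha=0.05$ the right side is $0.7690$, whereas the best single wedge gives $0.7079$.

Table 1: *Bounds on $\Lambda(\alpha)$. The lower bound for $\alpha=0.05$ uses (3.1), and the other bounds use Theorem 3(i).*

| $\alpha$ | $J(\alpha)$ | lower bound | upper bound |
|---|---|---|---|
| 0.10 | 1.5508 | 2.22 | 3.12 |
| 0.05 | 2.0415 | 2.81 | 3.70 |

Thus $\Lambda(0.05)>1.32\,L(0.05)$. Also $\Lambda(0.10)>L(0.05)$. By (2.5) and bounded convergence, the nominal 95% interval of GMPS is therefore not honest even at level 90%. We have not evaluated (2.4) more precisely, and we make no claim about finite samples.

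## 4 Proofs

We first rewrite (2.3). For $z\in[0,1]^2$ let $Q_z=[0,z_1]\times[0,z_2]$. Let $\mathcal A_t$ be the set of points $(e^{-U_t(l)},e^{-U_t(r)})$ with $(l,r)$ admissible. Define
$$d_t(e^{-U_t(r)})=U_t(r)-V_t(r),\qquad d_t(0)=0,\qquad c_t(z)=z_1z_2\,e^{d_t(z_1)+d_t(z_2)}.$$
Here $U_t(r)-V_t(r)$ is the area lying above $q$ and below the right chord. So $d_t$ is nonnegative and nondecreasing, and it vanishes for $t<0$. By Remark 1,
$$A_\alpha(t)=\sup_{F\subset\mathcal A_t\text{ finite}}\Big\{\lambda\Big(\bigcup_{z\in F}Q_z\Big)-\alpha\sum_{z\in F}c_t(z)\Big\}. \tag{4.1}$$

Put $\tau=|t|^{3/2}$ and rescale $l$ and $r$ by $|t|^{1/2}$. For $t<0$ we find that $z\in\mathcal A_t$ if and only if $(z_1^{1/\tau},z_2^{1/\tau})\in\mathcal A_{-1}$. The set $\mathcal A_{-1}$ is a lower set of $(0,1)^2$, meaning that it is closed under decreasing either coordinate. Hence $\mathcal A_t$ shrinks as $|t|$ grows. For $t>0$ we have $\mathcal A_t=(0,1]^2$ and $d_t(s)=\tau d_1(s^{1/\tau})$, so $c_t$ grows with $t$. In particular, $A_\alpha(t)$ is nonincreasing in $|t|$ on each half-line.

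### 4.1 Proof of Theorem 1

Use the coordinates
$$u=(x-x_0)/\kappa_n,\qquad v=\{y-g(x_0)-b_1(x-x_0)\}/\sigma_n.$$
The frontier becomes a function $q_n$, with $q_n\to q$ and $q_n'\to q'$ uniformly on compact sets. Since $nb_0\kappa_n\sigma_n=1$, the intensity of the sample below $q_n$ tends to one uniformly on compact sets.

Fix $t\ne0$ and admissible pairs $(l_i,r_i)$, $1\le i\le k$, with corresponding points $z^i\in\mathcal A_t$. Suppose first that the inequalities (2.2) are strict. Form the $i$th wedge with $q_n$ in place of $q$. Its one-sided slopes at $-l_i$, $0$ and $r_i$ converge, so it is concave for large $n$.

In the original coordinates this wedge is a concave function $g_{n,i}$ with
$$g_{n,i}(x_0)=y_n:=g(x_0)+t\sigma_n.$$
It agrees with $g$ near $0$ and $1$, so it is nondecreasing with values in $[0,1]$. Define the density
$$f_{n,i}(x,y)=Z_{n,i}^{-1}f(x,\min\{y,g(x)\})\,1\{0\le y\le g_{n,i}(x)\}.$$
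Its normalizing constant is
$$Z_{n,i}=1-n^{-1}\{V_t(l_i)+V_t(r_i)+o(1)\}.$$
The function $f(x,\min\{y,g(x)\})$ is uniformly continuous near $p$, and (A1) implies $g(x_0)>0$. Hence, for large $n$, all the $f_{n,i}$ lie in one class $\mathcal F(m,\omega)$.

Let $E_i$ be the event that no observation lies above $g_{n,i}$. Below $g_{n,i}$ we have $f\le Z_{n,i}f_{n,i}$. Therefore (2.1) gives
$$P_f(E_i,\ y_n\notin C_n)\le Z_{n,i}^n\,P_{f_{n,i}}(y_n\notin C_n)\le\alpha c_t(z^i)+o(1).$$
The caps on each side are nested. So for nonempty $I\subset\{1,\dots,k\}$,
$$P_f\Big(\bigcap_{i\in I}E_i\Big)\to\exp\{-U_t(\max_Il_i)-U_t(\max_Ir_i)\}=\lambda\Big(\bigcap_{i\in I}Q_{z^i}\Big).$$
By inclusion and exclusion, $P_f(\bigcup E_i)\to\lambda(\bigcup Q_{z^i})$. Consequently
$$\liminf_n P_f(y_n\in C_n)\ge\lambda\Big(\bigcup_iQ_{z^i}\Big)-\alpha\sum_ic_t(z^i).$$
Multiplying all $l_i$ and $r_i$ by a number slightly above one makes (2.2) strict. By continuity the last inequality holds for all admissible pairs, so its left side is at least $A_\alpha(t)$.

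Now integrate over $|t|\le M$. Fubini's theorem and Fatou's lemma give (2.5), and letting $M\to\infty$ completes the proof.

For Remark 2, raise the apex of each wedge to $t+\eta_n$, where $\eta_n\downarrow0$. On $[-l_i,r_i]$, take its minimum with $t+su-\eta_nu^2$, where $s$ lies strictly between the two limiting chord slopes. For large $n$ the new frontier is concave, satisfies (A1), and has the value $y_n$ at $x_0$. All the limits above are unchanged.

### 4.2 Proof of Theorem 2

We begin with the covering problem. Its integrality is of the kind established for totally balanced matrices by Hoffman, Kolen and Sakarovitch (1985). We give a direct argument from two standard facts (Schrijver, 1986, Chapter 19). A zero-one matrix whose ones are consecutive in each column is totally unimodular. A polytope defined by a totally unimodular matrix and integer bounds has integer vertices.

**Lemma 1** *Let $\mathcal A\subset(0,1]^2$ and $c:\mathcal A\to[0,\infty)$. Let $a$ be the supremum of $\lambda(\bigcup_FQ_z)-\sum_Fc(z)$ over finite $F\subset\mathcal A$. Among measurable $\phi:[0,1]^2\to[0,1]$ satisfying*
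$$\int_{Q_z}\phi\le c(z)\quad\text{for all }z\in\mathcal A, \tag{4.2}$$
*the minimum of $\int(1-\phi)$ equals $a$. It is attained by a function that is nondecreasing in each coordinate.*

*Proof.* Under (4.2),
$$\lambda\Big(\bigcup_FQ_z\Big)-\sum_Fc(z)\le\int_{\bigcup_FQ_z}(1-\phi),$$
so $\int(1-\phi)\ge a$.

For the converse, suppose first that $\mathcal A$ is finite. The coordinates of its points cut the square into cells $e=(i,j)$, which we order coordinatewise. By linear programming duality, the maximum of $\int\phi$ over cellwise constant $\phi$ satisfying (4.2) is the minimum over $\pi\in[0,\infty)^{\mathcal A}$ of
$$\Phi(\pi)=\sum_zc(z)\pi_z+\sum_e\lambda(e)\{1-\Pi_e(\pi)\}_+,\qquad \Pi_e(\pi)=\sum_{z:\,e\subset Q_z}\pi_z.$$
We show that $\Phi(\pi)\ge1-a$ for every $\pi$.

The cells with $\Pi_e(\pi)\ge1$ form a lower set $\mathcal L$. Call a cell a *corner* if it is maximal in $\mathcal L$ or minimal in $\mathcal L^c$. No corner is strictly below another in both coordinates. Indeed, the smaller one, say $(i,j)$, would have to be maximal in $\mathcal L$, and the larger one minimal in $\mathcal L^c$. The cell $(i+1,j)\in\mathcal L^c$ would then contradict that minimality.

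The corners can therefore be listed with $i$ nondecreasing and $j$ nonincreasing. Each $Q_z$ contains a consecutive stretch of this list. Consider the polytope of vectors $\pi'$ such that

- $0\le\pi'_z\le\lceil\pi_z\rceil$ for all $z$;
- $\Pi_e(\pi')\ge1$ at the corners in $\mathcal L$;
- $\Pi_e(\pi')\le1$ at the corners in $\mathcal L^c$.

It contains $\pi$ and has integer vertices. On this polytope $\Pi_e\ge1$ throughout $\mathcal L$ and $\Pi_e\le1$ throughout $\mathcal L^c$, so $\Phi$ is affine there. Hence some integer vertex $\pi'$ has $\Phi(\pi')\le\Phi(\pi)$. If $F$ is its support, then
$$\Phi(\pi')\ge\sum_Fc(z)+1-\lambda\Big(\bigcup_FQ_z\Big)\ge1-a.$$

Now let $\mathcal A$ be arbitrary. The set $\{0\le\phi\le1,\ \int\phi\ge1-a\}$ is weakly compact in $L^2$. The constraints (4.2) are weakly closed, and any finitely many of them can be met in this set. So all of them can be met.

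Finally, rearrange $\phi$ increasingly in the first coordinate and then in the second (compare Chernozhukov, Fernández-Val and Galichon, 2009). Each step preserves $\int\phi$ and does not increase any $\int_{Q_z}\phi$. Rearrangement preserves pointwise order between functions, so the second step keeps the monotonicity gained in the first. ∎

Call a jointly measurable family $\phi_t:[0,1]^2\to[0,1]$, $t\ne0$, *$\alpha$-valid* if each $\phi_t$ is nondecreasing in both coordinates and
$$\int_{Q_z}\phi_t\le\alpha c_t(z)\quad\text{for all } z\in\mathcal A_t.$$
Put $\mathrm{Len}(\phi)=\iint\{1-\phi_t(z)\}\,dz\,dt$. Lemma 1 and (4.1) give $\mathrm{Len}(\phi)\ge\Lambda(\alpha)$.

Conversely, let $\theta>0$. Set $\phi_t=0$ for $|t|<\theta$. For $j\theta\le|t|<(j+1)\theta$, $j\ge1$, use the minimizer given by Lemma 1 at $j\theta\,\mathrm{sign}(t)$. By the monotonicity properties following (4.1), this family is $\alpha$-valid and
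$$\mathrm{Len}(\phi)\le\Lambda(\alpha)+2\theta. \tag{4.3}$$

We next turn a valid family into a confidence set in a Poisson model. For a point configuration $\mathcal X$, let
$$r^*=\inf\{r>\sqrt{t_+}\mid\mathcal X\cap\mathcal K_t(r)\ne\emptyset\}.$$
Define $l^*$ by reflection, and put $\xi_t(\mathcal X)=(e^{-U_t(l^*)},e^{-U_t(r^*)})$, with $U_t(\infty)=\infty$. Adding points to $\mathcal X$ can only increase the coordinates of $\xi_t$.

Let $R\ge2$ and $B=[-R,R]\times[-R^2,R^2]$. Let $W$ be an independent uniform variable on $(0,1)$. Define $S(\mathcal X)\subset\mathbb R$ by excluding $t$ exactly when
$$0<|t|\le R,\qquad\text{no point of }\mathcal X\text{ lies above }q,\qquad W\le\phi_t(\xi_t(\mathcal X)).$$
Write $\mathcal X_\gamma$ for a Poisson process of unit intensity on $B\cap\{v\le\gamma(u)\}$.

**Lemma 2** *Let $\phi$ be $\alpha$-valid. Then $P\{\gamma(0)\notin S(\mathcal X_\gamma)\}\le\alpha$ for every concave $\gamma:\mathbb R\to\mathbb R$. Moreover,*
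$$E\lambda(S(\mathcal X_q)\cap[-R,R])\le\mathrm{Len}(\phi)+4Re^{-(R-1)^3/6}. \tag{4.4}$$

*Proof.* Put $t=\gamma(0)$; we may assume $0<|t|\le R$. We first find a concave wedge $w$ with $w(0)=t$ that lies between $q$ and $\gamma$, in the sense that
$$\gamma\ge w\ \text{ where }w>q,\qquad\gamma\le w\ \text{ where }w<q. \tag{4.5}$$

Suppose $t<0$. A supporting line of $\gamma$ at $0$ meets $q$ at abscissae $-l$ and $r$ with $lr=-t$. Take $w$ to be the minimum of this line and $q$.

Suppose $t>0$, and consider the right half-line; the left is treated in the same way. If $\gamma(\sqrt t)\ge-t$, take $r=\sqrt t$. The chord is then tangent to $q$, and it lies below $\gamma$ by concavity. Otherwise $\gamma(u_0)=q(u_0)$ for some $u_0\in(0,\sqrt t)$, and we take $r=t/u_0$. Then $w(u)-q(u)=(u-u_0)(u-r)$ on $[0,r]$. The chord agrees with $\gamma$ at $0$ and $u_0$. So $\gamma\ge w$ on $[0,u_0]$ and $\gamma\le w$ on $[u_0,r]$, which proves (4.5).

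Let $z\in\mathcal A_t$ correspond to $w$. The region $\{q<v\le w\}$ lies in $B$ and below $\gamma$. Hence $\mathcal X_\gamma$ has no point above $q$ with probability at most $e^{-d_t(z_1)-d_t(z_2)}$.

The points of $\mathcal X_\gamma$ below $q$ are independent of that event. By (4.5), they can be enlarged to a unit Poisson process on $\{v\le\min(q,w)\}$. For the enlarged process, $U_t(l^*)-U_t(l)$ and $U_t(r^*)-U_t(r)$ are independent standard exponential variables. So its statistic $\xi_t$ is uniform on $Q_z$. Since $\phi_t$ is monotone,
$$P\{t\notin S(\mathcal X_\gamma)\}\le\frac{e^{-d_t(z_1)-d_t(z_2)}}{z_1z_2}\int_{Q_z}\phi_t\le\alpha.$$

For a unit Poisson process on all of $\{v\le q\}$, the statistic $\xi_t$ is uniform on the unit square. For $|t|\le R$, the cap $\mathcal K_t(R)$ and its reflection lie in $B$, and each has area at least $(R-1)^3/6$. Restricting the process to $B$ changes $\xi_t$ only if one of them is empty. Integration over $|t|\le R$ gives (4.4). ∎

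It remains to pass to the original model.

**Lemma 3** *Let $0<\varepsilon<\alpha$, and let $\phi$ be $(\alpha-\varepsilon)$-valid. There are sets $C_n$, honest at level $1-\alpha$, such that for every $f$ satisfying (A1) and (A2),*
$$\limsup_n\sigma_n^{-1}E_f\lambda(C_n)\le(1-\varepsilon)^{-2/3}\{\mathrm{Len}(\phi)+\varepsilon\}.$$
*If $S(\mathcal X_q)\cap[-R,R]$ is almost surely an interval for every $R$, then the $C_n$ may be taken to be intervals.*

*Proof.* Throughout, $n$ is large. Split the sample into parts of sizes $n_1=\lceil\varepsilon n\rceil$ and $N=n-n_1$. Let $\hat g_j$ be the smallest nonnegative, concave, nondecreasing function on $[0,1]$ covering part $j$. Then $\hat g_j\le g$. A *strip of depth $s$* over an interval is the set of $(x,y)$ with $x$ in that interval and $g(x)-s\le y\le g(x)$.

*Step 1: the scales.* Put $\delta=n^{-1/5}$. Let $\hat b_0$ be $\delta^{-2}$ times the proportion of the first part lying in the square
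$$[x_0,x_0+\delta]\times[\hat g_1(x_0)-\delta,\hat g_1(x_0)].$$
Let
$$\hat b_2=\{2\hat g_1(x_0)-\hat g_1(x_0-\delta)-\hat g_1(x_0+\delta)\}/(2\delta^2).$$
Truncate both estimators to $[1/\log n,\log n]$. Put $\hat\kappa=(N\hat b_0\hat b_2)^{-1/3}$ and $\hat\sigma=\hat b_2\hat\kappa^2$, so that $N\hat b_0\hat\kappa\hat\sigma=1$.

We claim that for every $\eta>0$,
$$\sup_{\mathcal F(m,\omega)}P_f(|\hat b_0/b_0-1|>\eta)=o(n^{-2}). \tag{4.6}$$
Concavity gives $|g(x)-g(x_0)|\le|x-x_0|/x_0$. So the square $[x_0-\delta,x_0]\times[g(x_0-\delta)-\delta,g(x_0-\delta)]$ lies in $\Psi$, within $O(\delta)$ of $p$. It contains a point of the first part except with probability at most $\exp(-mn_1\delta^2/2)$. When it does, the square defining $\hat b_0$ also lies in $\Psi$ within $O(\delta)$ of $p$.

By Kiefer (1961), the bivariate empirical distribution function of $n_1$ observations has uniform error above $s$ with probability at most $Ce^{-cn_1s^2}$, for universal $c,C>0$. Taking $s=n^{-9/20}=o(\delta^2)$ proves (4.6).

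Under (A1) and (A2) there is $\rho>0$ such that
$$P_f\{g(x)-\hat g_2(x)>(s+2)\sigma_N\}\le2e^{-s/2}\quad\text{for }|x-x_0|\le\rho,\ 0\le s\le\rho/\sigma_N. \tag{4.7}$$
To see this, choose $\rho$ so that $f\ge b_0/2$ and $|g''|\le4b_2$ on the regions involved. The strips of depth $s\sigma_N$ over $[x-\kappa_N,x]$ and $[x,x+\kappa_N]$ each have probability at least $s/(2N)$. If both contain an observation, linear interpolation gives $\hat g_2(x)\ge g(x)-(s+2)\sigma_N$.

The same bound holds for $\hat g_1$, with $n_1$ in place of $N$. Taking $s=n^{1/5}$ shows that, under (A1) and (A2),
$$P_f(|\hat b_2/b_2-1|>\eta)=o(n^{-2})\quad\text{for every }\eta>0. \tag{4.8}$$

*Step 2: a preliminary interval.* We use a concave extrapolation similar to that of Cai, Low and Xia (2013). Let $I_n=[\hat g_2(x_0),\min(1,\bar y)]$, where
$$\bar y=2\hat g_2(x_0+\hat\kappa)-\hat g_2(x_0+2\hat\kappa)+2\hat\sigma\log(1/\varepsilon).$$
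Consider the strip of depth $\hat\sigma\log(1/\varepsilon)$ over $[x_0,x_0+\hat\kappa]$. By (4.6), the probability that the second part misses it tends to $\varepsilon$, uniformly on $\mathcal F(m,\omega)$. If it contains a point of that part with abscissa $x_0+s$, then
$$g(x_0)\le2g(x_0+s)-g(x_0+2s)\le2\hat g_2(x_0+s)-\hat g_2(x_0+2s)+2\hat\sigma\log(1/\varepsilon).$$
The right side is nondecreasing in $s$, by concavity of $\hat g_2$, so it is at most $\bar y$. Thus
$$\sup_{\mathcal F(m,\omega)}P_f\{g(x_0)\notin I_n\}\le\varepsilon+o(1). \tag{4.9}$$

Let $\Delta_n=\max_{y\in I_n}|y-g(x_0)|\le1$. Under (A1),
$$\Delta_n\le(g-\hat g_2)(x_0)+(g-\hat g_2)(x_0+2\hat\kappa)+3b_2\hat\kappa^2+2\hat\sigma\log(1/\varepsilon).$$
Assume also (A2), and apply (4.7) conditionally on the first part. Values of $s$ beyond its range have exponentially small probability. The exceptional events in (4.6) and (4.8) have probability $o(\sigma_N^2)$. It follows that
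$$\limsup_nE_f(\Delta_n/\sigma_N)^2\le K^2, \tag{4.10}$$
where $K$ depends only on $\varepsilon$.

*Step 3: the tangent line.* Fix $k\ge4$. Take the points of the first part with $|X_i-x_0|\le k\hat\kappa$, and replace $Y_i$ by $Y_i+\hat b_2(X_i-x_0)^2$. Let $\check g$ be the least concave majorant of these points. Let $\hat T$ be the affine function agreeing with $\check g$ at $x_0$ and $x_0+\hat\kappa$. If this is undefined, or has absolute slope above $\log n$, put $\hat T=0$.

Assume (A1) and (A2), and let $T$ be the tangent to $g$ at $x_0$. By (4.8), the transformed frontier is $T+o_P(\sigma_N)$ uniformly on the window. Hence $\check g\le T+o_P(\sigma_N)$.

Now consider the strips of depth $\sigma_N/\sqrt k$ over the two intervals $x_0\pm[k\kappa_N/2,3k\kappa_N/4]$. The expected number of points of the first part in each is at least $\varepsilon\sqrt k/4+o(1)$. If both are hit, concavity gives
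$$\check g\ge T-\sigma_N/\sqrt k-o_P(\sigma_N)\quad\text{for }|x-x_0|\le k\kappa_N/2.$$

Introduce the coordinates $u=(x-x_0)/\hat\kappa$ and $v=\{y-\hat T(x)\}/\hat\sigma$, and let $\hat\gamma$ be the true frontier in these coordinates. The two bounds on $\check g$, extrapolated linearly from $u=0$ and $u=1$, yield
$$\limsup_nP_f\Big\{\sup_{|u|\le R}|\hat\gamma(u)-q(u)|>\frac{2(R+1)}{\sqrt k}\Big\}\le2e^{-\varepsilon\sqrt k/4}. \tag{4.11}$$

*Step 4: the set and its coverage.* Let $\mathcal X_n$ consist of the points of the second part whose new coordinates lie in $B$. Define
$$C_n=\{y\in I_n\mid\{y-\hat T(x_0)\}/\hat\sigma\in S(\mathcal X_n)\}.$$

We use the following consequence of the Poisson approximation of Le Cam (1960). Suppose $N$ i.i.d. points have total intensity $j$ on $B$. Then their restriction to $B$ is within total variation distance
$$N^{-1}\Big(\int_Bj\Big)^2+\int_B|j-j'| \tag{4.12}$$
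of a Poisson process with intensity $j'$.

Let $f\in\mathcal F(m,\omega)$, without assuming (A1), and condition on the first part. If $|\hat\gamma(0)|>R$, then $\hat\gamma(0)\in S(\mathcal X_n)$ by definition.

Otherwise $B$, viewed in the original coordinates, contains $p$. By the truncations, its diameter there is bounded by a deterministic null sequence. The intensity of $\mathcal X_n$ is $f/\hat b_0$ below $\hat\gamma$ and zero above it. By (4.6) and (4.12), the conditional distance between $\mathcal X_n$ and $\mathcal X_{\hat\gamma}$ tends to zero in probability, uniformly on the class.

The restriction of $\hat\gamma$ to $[-R,R]$ extends to a concave function on $\mathbb R$. So Lemma 2 gives $P_f\{\hat\gamma(0)\notin S(\mathcal X_n)\}\le\alpha-\varepsilon+o(1)$ uniformly. With (4.9), this proves honesty.

*Step 5: the length.* Assume (A1) and (A2), and take $\sqrt k\ge2(R+1)$. By (4.10)–(4.12), we can couple $\mathcal X_n$ with $\mathcal X_q$, independently of $W$, so that the event
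$$\mathcal X_n=\mathcal X_q,\qquad|\hat\gamma(0)|\le1,\qquad\Delta_n\le(R-1)\hat\sigma,\qquad\hat\sigma\le\{1+o(1)\}\sigma_N$$
fails with probability at most $\beta+o(1)$, where
$$\beta=2e^{-\varepsilon\sqrt k/4}+\frac{4R(R+1)}{\sqrt k}+\frac{K^2}{(R-1)^2}.$$
On this event, $C_n\subset\hat T(x_0)+\hat\sigma\,(S(\mathcal X_q)\cap[-R,R])$. Off it, $\lambda(C_n)\le2\Delta_n$. By (4.4), (4.10) and the Cauchy–Schwarz inequality,
$$\limsup_n\sigma_N^{-1}E_f\lambda(C_n)\le\mathrm{Len}(\phi)+4Re^{-(R-1)^3/6}+2K\sqrt\beta.$$
Choose $R$ and then $k$ so that the last two terms add to at most $\varepsilon$. These choices do not depend on $f$. Since $\sigma_N/\sigma_n\to(1-\varepsilon)^{-2/3}$, the bound follows.

If $S(\mathcal X_q)\cap[-R,R]$ is an interval, the same estimates apply to the convex hull of $C_n$. ∎

Apply Lemma 3 to the family in (4.3), with $\alpha-\varepsilon$ in place of $\alpha$ and $\theta=\varepsilon$. This gives the bound $(1-\varepsilon)^{-2/3}\{\Lambda(\alpha-\varepsilon)+3\varepsilon\}$. The function $\Lambda$ is convex by (2.3). It is finite by Theorem 3(i), whose proof does not use Theorem 2. Hence it is continuous on $(0,1)$, and a sufficiently small $\varepsilon$ proves Theorem 2.

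### 4.3 Proof of Theorem 3

We record three identities. First, for $t<0$ the substitution $r=|t|^{1/2}u$ gives
$$\lambda(\mathcal A_t)=\int_0^\infty U_t'(r)\,e^{-U_t(r)-U_t(|t|/r)}\,dr=G(t). \tag{4.13}$$
Second, write $z_j=\exp(-4h_j^3/3)$ and $H(z)=(h_1^2+h_2^2)/2$. Then
$$\int_{[0,1]^2}H=\int_0^\infty e^{-4s^{3/2}/3}\,ds=(\tfrac34)^{2/3}\Gamma(\tfrac53)=\tfrac34c_1. \tag{4.14}$$
Third, for $t>0$ put $h=(r-t/r)/2$ and $\mu=(t+h^2)^{1/2}$. Then $r=\mu+h$, $t/r=\mu-h$ and $U_t(r)=4h^3/3$. Therefore
$$d_t(e^{-4h^3/3})=\int_0^{t/r}(u-t/r)(u-r)\,du=\tfrac13(\mu^3-3\mu h^2+2h^3). \tag{4.15}$$

*Part (i).* The single wedge $l=r=|t|^{1/2}$ gives
$$A_\alpha(t)\ge(1-\alpha)e^{-4|t|^{3/2}/3}\quad(t<0),\qquad A_\alpha(t)\ge1-\alpha e^{2t^{3/2}/3}\quad(t>0).$$
Since $A_\alpha\ge0$, the lower bound follows from (4.14).

For the upper bound we exhibit a valid family. For $t<0$, let $\phi_t=\alpha$ on the closure of $\mathcal A_t$ and $\phi_t=1$ elsewhere. For $t>0$, let
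$$\phi_t(z)=\min\{1,\alpha e^{d_t(z_1)+d_t(z_2)}\}.$$
This family is $\alpha$-valid because $\mathcal A_t$ is a lower set and $d_t$ is nondecreasing. By (4.13), negative $t$ contribute $(1-\alpha)c_1$ to $\mathrm{Len}(\phi)$.

For positive $t$ we use the identity
$$(\mu^3-3\mu h^2+2h^3)^2-(\mu^2-2h^2)^3=h^3(4\mu^3-3\mu^2h-12\mu h^2+12h^3).$$
The last factor equals $(6-4\sqrt2)h^3\ge0$ at $\mu=\sqrt2h$, and it increases in $\mu$ from there. Hence (4.15) is at least $\tfrac13(t-h^2)_+^{3/2}$. By convexity,
$$d_t(z_1)+d_t(z_2)\ge\tfrac23\{t-H(z)\}_+^{3/2}.$$
It follows that
$$\int_0^\infty\{1-\phi_t(z)\}\,dt\le(1-\alpha)H(z)+J(\alpha).$$
Integrating over $z$ and using (4.14), we obtain $\Lambda(\alpha)\le\mathrm{Len}(\phi)\le\bar\Lambda(\alpha)$.

*Part (ii).* Use the family from part (i), and fix a finite configuration below $q$ with no point on the axis $u=0$.

For $t<0$, the statistic $\xi_t$ lies in the closure of $\mathcal A_t$ exactly when $l^*r^*\ge|t|$. This means that some nonvertical line through $(0,t)$ has no point above it. That property persists as $t$ increases.

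For $t>0$, the sum of $d_t$ over the two coordinates of $\xi_t$ is an area. It is the area of the region lying above $q$ and below at least one segment from $(0,t)$ to a point of the configuration. This region grows with $t$.

Thus $\phi_t(\xi_t)$ is nondecreasing in $|t|$ on each half-line, and $S(\mathcal X_q)\cap[-R,R]$ is almost surely an interval. Apply Lemma 3, with $\alpha-\varepsilon$ in place of $\alpha$ in the family, and use the continuity of $\bar\Lambda$.

*Part (iii).* For $t<0$, finite unions of rectangles $Q_z$ with $z\in\mathcal A_t$ exhaust $\mathcal A_t$ up to a null set. So $A_\alpha(t)\uparrow G(t)$ as $\alpha\downarrow0$, and $\int_{-\infty}^0A_\alpha\to c_1$. From part (i), $\int_0^{t_\alpha}A_\alpha\ge J(\alpha)$.

Now fix $s>0$ and put $t=t_\alpha+s$. For fixed $h$, (4.15) equals $t^{3/2}/3-t^{1/2}h^2/2+O(1)$. Hence, for fixed $z\in(0,1)^2$,
$$\log\{\alpha c_t(z)\}=t_\alpha^{1/2}\{s-H(z)\}+O(1).$$
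So the cost of $Q_z$ tends to zero whenever $H(z)>s$. Such rectangles exhaust the open lower set $\{H>s\}$, and (4.1) gives
$$\liminf_{\alpha\to0}A_\alpha(t_\alpha+s)\ge\lambda\{H>s\}.$$
By Fatou's lemma and (4.14), $\liminf\int_{t_\alpha}^\infty A_\alpha\ge\frac34c_1$. Adding the three ranges of $t$ and using part (i), we get $\Lambda(\alpha)-J(\alpha)\to\frac74c_1$.

Next put $a=\log(1/\alpha)$. With $W$ uniform on $(0,1)$,
$$J(\alpha)=t_\alpha\,E(1+a^{-1}\log W)_+^{2/3}.$$
Since $x_+^{2/3}\ge x$ for $x\le1$, we have $0\le t_\alpha-J(\alpha)\le t_\alpha/a\to0$. This proves the expansion of both $\Lambda$ and $\bar\Lambda$.

Finally, the minimum of $(u+u^{-1})^3/6$ is $4/3$, so $\log G(t)\sim-\frac43|t|^{3/2}$ as $t\to-\infty$. Therefore $L(\alpha)\sim(3a/4)^{2/3}=2^{-2/3}t_\alpha$, which completes the proof.

## References

[1] Armstrong, T.B. and Kolesár, M. (2018). Optimal inference in a class of regression models, *Econometrica*, 86, 655–683.

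[2] Brown, L.D., Low, M.G. and Zhao, L.H. (1997). Superefficiency in nonparametric function estimation, *The Annals of Statistics*, 25, 2607–2625.

[3] Cai, T.T., Low, M.G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints, *The Annals of Statistics*, 41, 722–750.

[4] Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement, *Biometrika*, 96, 559–575.

[5] Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves, *Bernoulli*, 9, 423–449.

[6] Gijbels, I., Mammen, E., Park, B.U. and Simar, L. (1999). On estimation of monotone and concave frontier functions, *Journal of the American Statistical Association*, 94, 220–228. Numerical values are quoted from the manuscript of August 1997.

[7] Hall, P., Park, B.U. and Stern, S.E. (1998). On polynomial estimators of frontiers and boundaries, *Journal of Multivariate Analysis*, 66, 71–98.

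[8] Hoffman, A.J., Kolen, A.W.J. and Sakarovitch, M. (1985). Totally-balanced and greedy matrices, *SIAM Journal on Algebraic and Discrete Methods*, 6, 721–730.

[9] Jeong, S.-O. and Park, B.U. (2006). Large sample approximation of the distribution for convex-hull estimators of boundaries, *Scandinavian Journal of Statistics*, 33, 139–151.

[10] Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm, *Pacific Journal of Mathematics*, 11, 649–660.

[11] Kneip, A., Simar, L. and Wilson, P.W. (2008). Asymptotics and consistent bootstraps for DEA estimators in nonparametric frontier models, *Econometric Theory*, 24, 1663–1697.

[12] Korostelev, A., Simar, L. and Tsybakov, A.B. (1995). On estimation of monotone and convex boundaries, *Publications de l'Institut de Statistique de l'Université de Paris*, 39, 3–18.

[13] Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution, *Pacific Journal of Mathematics*, 10, 1181–1197.

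[14] Pratt, J.W. (1961). Length of confidence intervals, *Journal of the American Statistical Association*, 56, 549–567.

[15] Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models, *Bernoulli*, 23, 1022–1055.

[16] Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley, Chichester.

[17] Simar, L. and Wilson, P.W. (2026). Nonparametric models of production: efficiency estimation and statistical inference, LIDAM Discussion Paper ISBA 2026/02, UCLouvain.
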